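# The Critical Gradient Growth for Relaxation and Discretization of Planar Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discretization, Lavrentiev gap, Measurable coefficients, Meyers estimate, Relaxed controls, Semilinear parabolic equations

**AMS classification:** 49J45, 49M25, 65N30, 35B65

## Abstract

Semilinear parabolic control problems are considered whose functionals grow like the $q$-th power of the state gradient. The diffusion matrix is symmetric, measurable and independent of time, with eigenvalues in $[1/K,K]$. Relaxation and finite element approximation are known to be valid for $q=2$. It is shown that on planar $C^1$ domains, with regular initial data and quasi-uniform meshes, both are valid for all such matrices exactly when $q<2K/(K-1)$.

At the critical exponent two examples are constructed. In the first, the classical and relaxed minima differ. In the second, the problem is convex and its cost is finite and continuous, yet on every admissible sequence of meshes no accumulation point of discrete optimal controls is optimal. The positive part follows from a theorem valid in every dimension $d\ge2$: a $W^{1,p}$ estimate that holds uniformly for this class of matrices also holds for linear finite elements on quasi-uniform meshes, with the same $p$.

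## 1. Introduction

Relaxed controls restore existence in nonconvex optimal control, see Warga [1] and Roubíček [2]. For a relaxed problem to be useful, its cost should be approached by classical controls, and its discretizations should converge to it. Kokkinis [3] proves the continuity and consistency results behind both properties for semilinear parabolic equations with bounded measurable coefficients. The functionals in [3] depend on the state gradient and grow at most quadratically. The question studied here is how much faster they may grow.

For elliptic equations, Meyers [4] showed that gradients are integrable to a power slightly above 2. In the plane, for eigenvalues in $[1/K,K]$, the limiting power is
$$p_K:=\frac{2K}{K-1},$$
by the work of Astala [5], Leonetti and Nesi [6], and Astala, Iwaniec and Saksman [7]; see also the recent paper [8]. Astala, Faraco and Székelyhidi [9], and Nesi, Palombaro and Ponsiglione [10], construct coefficients for which a particular solution is in $W^{1,p_K}$ on no disc. Higher dimensions are discussed in [11].

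Less is known for finite elements. Rannacher and Scott [12] prove $W^{1,p}$ stability for the Laplacian. For measurable coefficients, the results known to us are perturbative and give an interval $|p-2|<\varepsilon$, see Brenner and Scott [13, Section 8.6] and Antil and Salgado [14]. Diening, Scharle and Süli [15] obtain Hölder bounds under an angle condition. Babuška and Osborn [16] show that convergence in the energy norm can be arbitrarily slow.

The contributions of this paper are the following.

(i) Under the assumptions of Section 2, in the plane, the results of [3] on existence, consistency and limits of optimal controls hold for every growth exponent $q<p_K$ (Theorems 4.1 and 4.2).

(ii) For $q=p_K$, in dimensions 2 and 3, there is a coefficient for which *every* nonzero state has infinite cost. This produces a gap between the classical and relaxed minima (Theorem 5.2).

(iii) For $q=p_K$ there is a convex problem on the unit disc, without state constraints and with a finite continuous cost, for which the discretization fails on *every* admissible sequence of meshes (Theorem 5.3).

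(iv) On Lipschitz domains in any dimension $d\ge2$, a $W^{1,p}$ estimate that is uniform over the coefficient class passes to linear elements on quasi-uniform meshes, with no loss in $p$ and no angle condition (Theorem 3.1).

Since $p_K\to2$ as $K\to\infty$, the exponent 2 in [3] cannot be replaced by a larger one that is independent of the coefficients. The extremality conditions and the descent method of [3] are not considered.

The problems are stated in Section 2. Section 3 contains the discrete gradient estimate, and Section 4 the behavior in the limit for subcritical growth. The two examples are constructed in Section 5.

## 2. The continuous and semi-discrete problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $Q:=\Omega\times(0,T)$, $V:=H^1_0(\Omega)$ and $\delta(x):=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $\|\cdot\|_s$ for the $L^s$ norm in space. For $K>1$, let $\mathcal M_K$ be the set of measurable symmetric matrix fields with eigenvalues in $[1/K,K]$. Put
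$$\kappa:=\tfrac12(K+K^{-1})>1,\qquad Ay:=-\operatorname{div}(a\nabla y).$$

Let $U\subset\mathbb R$ be compact. The set $R$ of relaxed controls consists of the weakly measurable maps from $Q$ to the probability measures on $U$, with the weak\* topology of $L^1(Q;C(U))^*$. The classical controls form the subset $\mathbb U$ of Dirac-valued maps. An argument $r$ in place of $u$ means integration against $r(x,t)$. The state $y=y_r$ is the weak solution of
$$y_t+Ay+a_0\cdot\nabla y+b(x,t,y,r)=f(x,t,y,r),\qquad y|_{\partial\Omega}=0,\quad y(0)=y^0. \tag{2.1}$$
The functionals are
$$J_m(r):=\int_Q g_m(x,t,y,\nabla y,r)\,dx\,dt,\qquad m=0,\dots,m_2 .$$
The relaxed problem is to minimize $J_0$ on $R$, subject to $J_m=0$ for $1\le m\le m_1$ and $J_m\le0$ for $m_1<m\le m_2$. The following assumptions are used.

**(H1)** $d\in\{2,3\}$ and $\partial\Omega$ is of class $C^1$.

**(H2)** $a\in\mathcal M_K$ and $a_0\in L^\infty(\Omega)^d$ do not depend on $t$. Moreover $y^0\in V$ and $Ay^0\in L^2(\Omega)$.

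**(H3)** $b,f,b_y,f_y$ are continuous on $\bar Q\times\mathbb R\times U$, and $f_y$ is bounded. Also $b_y\ge0$, $b(x,t,0,u)=0$ and $|b|\le C(1+y^2)$.

**(H4$_q$)** $q\ge2$, the $g_m$ are continuous on $\bar Q\times\mathbb R^{d+1}\times U$, and $|g_m(x,t,y,\xi,u)|\le\zeta_m(x,t)+C(|y|^q+|\xi|^q)$ with $\zeta_m\in L^1(Q)$.

Consider a conforming simplicial triangulation of a polyhedral domain $\Omega_h\subset\Omega$, with largest diameter $h$. It is called *$\gamma$-regular* if each simplex contains a ball of radius $\gamma h$ and $\{\delta>h\}\subset\Omega_h$. The space $V_h$ consists of the continuous piecewise affine functions that vanish outside $\Omega_h$, and $I_h$ denotes nodal interpolation. Following [3], a sequence of triangulations is *admissible* if it is $\gamma$-regular for a fixed $\gamma$, $h^n\to0$, and $\delta=o(h^n)$ uniformly on $\Omega\setminus\Omega_{h^n}$.

Write $V^n:=V_{h^n}$, and let $R^n$ be the set of relaxed controls that are independent of $x$ on each simplex. For $r^n\in R^n$, the discrete state $y^n$ is the Galerkin solution of (2.1) in $V^n$, with time kept continuous. Its initial value is the projection of $y^0$ in the inner product $(a\nabla\cdot,\nabla\cdot)$ of $V$. The functionals $J^n_m$ are defined with $y^n$ in place of $y$. The discrete problem is to minimize $J_0^n$ on $R^n$, subject to $|J^n_m|\le\varepsilon^n_m$ for $1\le m\le m_1$ and $J^n_m\le\varepsilon^n_m$ for $m>m_1$.

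Two facts are taken from [3, Lemmas 2.2 and 4.2, Proposition 4.1]. They hold under (H1–H3) and do not involve the functionals. Of the discrete initial values they use only that $y^n(0)\to y^0$ in $V$.

**(F1)** $R$ is compact and metrizable, and each $r\in R$ is the limit of a sequence $u^n\in R^n\cap\mathbb U$.

**(F2)** The map $r\mapsto y_r$ is continuous from $R$ to $L^2(0,T;V)$. If $r^n\in R^n$ and $r^n\to r$, then $y^n\to y_r$ in $L^2(0,T;V)$.

## 3. The discrete gradient estimate

In this section $\Omega$ is any bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, and $2<p<\infty$. Consider the following property.

**(M$_p$)** There is $C_*$ such that, for all $a\in\mathcal M_K$ and $F\in L^p(\Omega)^d$, the solution $v\in V$ of $\operatorname{div}(a\nabla v-F)=0$ satisfies $\|\nabla v\|_p\le C_*\|F\|_p$.

**Theorem 3.1.** *Under Assumption (M$_p$), there is $C=C(\Omega,K,p,\gamma,C_*)$ with the following property. For every $\gamma$-regular triangulation, every $a\in\mathcal M_K$ and every $F\in L^p(\Omega)^d$, the solution $v\in V_h$ of*
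$$(a\nabla v,\nabla\chi)=(F,\nabla\chi)\qquad\forall\chi\in V_h \tag{3.1}$$
*satisfies $\|\nabla v\|_p\le C\|F\|_p$.*

The idea is that, at a scale where $v$ is nearly affine, its mollification nearly solves a continuous equation with *another* matrix in $\mathcal M_K$. The proof uses the description of ellipticity by a quadratic inequality, as in Iwaniec and Sbordone [17], and a quantitative version of the Murat–Tartar div–curl argument. It also uses Dorronsoro's measure of affine approximation [18] and Widman's hole filling.

All functions are extended by zero, and $\sigma:=a\nabla v$. By Riesz–Thorin interpolation, (M$_s$) holds uniformly for $s\in[2,p]$, and the constants below are uniform in such $s$. Put
$$[w]_{s,\rho}(x):=\Big(\frac1{|B_\rho|}\int_{B_\rho(x)}|w|^s\Big)^{1/s},\qquad [w]_\rho:=[w]_{2,\rho},\qquad \beta_\rho(w)(x):=\frac1\rho\min_{\ell\text{ affine}}[w-\ell]_\rho(x).$$
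For $1\le t\le s$, $s\ge2$ and $\rho'\ge\rho$ we have
$$\|[w]_{t,\rho}\|_s\le\|[w]_{s,\rho}\|_s=\|w\|_s,\qquad \|[w]_{\rho'}\|_s\le C\|[w]_\rho\|_s . \tag{3.2}$$
The last inequality follows from $[w]_{\rho'}\le2^{d/2}[[w]_\rho]_{2\rho'}$. Since $\Omega$ is Lipschitz,
$$|B_{6\rho}(x)\setminus\Omega|\ge c\rho^d\quad\text{whenever }\delta(x)\le5\rho. \tag{3.3}$$
Finally, let $\rho\ge h$, let $|\nabla^k\varphi|\le C\rho^{-k}$ for $k\le2$, and let $w$ be affine on a simplex $E$. The usual superapproximation estimate states that, for $1\le t\le\infty$,
$$\|\nabla(\varphi w-I_h(\varphi w))\|_{L^t(E)}\le C\frac h\rho\big(\|\nabla w\|_{L^t(E)}+\rho^{-1}\|w\|_{L^t(E)}\big). \tag{3.4}$$
Fix a radial mollifier $0\le\theta\in C_c^\infty(B_1)$ that is positive on $\bar B_{1/2}$. For any kernel $k$, write $k_\tau:=\tau^{-d}k(\cdot/\tau)$.

**Lemma 3.2.** *For $v\in V_h$, $s\in[2,p]$ and $\rho>0$,*
$$\sum_{i\ge0}\|\beta_{2^i\rho}(v)\|_s^s\le C\|[\nabla v]_\rho\|_s^s .$$

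*Proof.* For $w\in W^{1,s}(\mathbb R^d)$, Poincaré's inequality gives
$$\beta_\tau(w)\le[\tau^{-1}(w-\theta_\tau*w)]_\tau+C[\tau\nabla^2\theta_\tau*w]_\tau .$$
Both functions in brackets have the form $k_\tau*\nabla w$, with $k\in L^1$ and $|\hat k(\xi)|\le C\min(|\xi|,|\xi|^{-1})$. For the second, $k=\nabla\theta$. For the first, $k=\nabla(N-\theta*N)$, where $N$ is the fundamental solution of $\Delta$. This kernel vanishes outside $B_1$ by the mean value property.

The map $H\mapsto(k_{2^i\rho}*H)_i$ is bounded from $L^2$ to $\ell^2(L^2)$ by Plancherel's theorem, and it is bounded from $L^\infty$ to $\ell^\infty(L^\infty)$. Interpolation and (3.2) yield
$$\sum_i\|\beta_{2^i\rho}(w)\|_s^s\le C\|\nabla w\|_s^s .$$
Apply this to $w=\theta_\rho*v$, for which $|\nabla w|\le C[\nabla v]_\rho$. Poincaré's inequality gives $[v-w]_\rho\le C\rho[\nabla v]_{2\rho}$. Hence, by (3.2), $\|\beta_{2^i\rho}(v-w)\|_s\le C2^{-i}\|[\nabla v]_\rho\|_s$. The lemma follows because $\beta_\tau$ is subadditive. □

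**Lemma 3.3.** *Under Assumption (M$_p$), there is a constant $N_0$ such that the solution of (3.1) satisfies, for $\rho\ge N_0h$ and $s\in[2,p]$,*
$$\|[\nabla v]_\rho\|_s\le C\big(\|\beta_\rho(v)\|_s+\|F\|_s\big).$$

*Proof.* Assume $\tau:=\rho/6\ge h$. Define the functions
$$e:=[\nabla v]_\rho,\qquad\beta:=\beta_\rho(v),\qquad\omega:=e^{1/2}\big(\beta+[F]_\rho+(h/\rho)e\big)^{1/2},$$
$$w:=\theta_\tau*v,\qquad\xi:=\nabla w,\qquad\eta:=\theta_\tau*\sigma,\qquad X:=\theta_\tau*(\nabla v\cdot\sigma)-\xi\cdot\eta .$$
Poincaré's inequality gives $\beta\le Ce$, and so $\beta\le C\omega$. Also $(h/\rho)e\le\omega$.

*Step 1.* For each $x$ there is an affine $\ell$ with $[v-\ell]_\rho(x)\le C\rho\beta(x)$, and we may take $\ell=0$ when $\delta(x)\le5\tau$. Indeed, in that case $v$ vanishes on a fixed fraction of $B_\rho(x)$ by (3.3). The mean square of an affine function on the ball is bounded by a constant times its mean square on such a subset. So the minimizing $\ell$ satisfies $[\ell]_\rho(x)\le C\rho\beta(x)$.

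Since $\theta_\tau*\ell=\ell$, our choice of $\ell$ gives
$$|\xi(x)-\nabla\ell|+\tau^{-1}|w(x)-\ell(x)|\le C\beta(x),\qquad|\nabla\ell|\le Ce(x). \tag{3.5}$$

*Step 2.* We show that $|X|\le C\omega^2$. With $\varphi:=\theta_\tau(x-\cdot)$,
$$X(x)=\int\varphi\,\nabla(v-\ell)\cdot\sigma+(\nabla\ell-\xi(x))\cdot\eta(x).$$
The last term is bounded by $C\beta e$. By the choice of $\ell$, the function $\varphi(v-\ell)$ vanishes outside $\Omega_h$. Thus $\chi:=I_h(\varphi(v-\ell))$ belongs to $V_h$, and it is supported in $B_{2\tau}(x)$. Write
$$\varphi\nabla(v-\ell)=\nabla\chi+\nabla\big(\varphi(v-\ell)-\chi\big)-(v-\ell)\nabla\varphi .$$
By (3.1), (3.4) and Step 1, the integrals of these three terms against $\sigma$ are bounded by $Ce[F]_\rho$, $C(h/\rho)e^2$ and $C\beta e$. This proves the claim.

Now $\theta_\tau*|\nabla v|^2\le K(\xi\cdot\eta+X)$ and $|\eta|^2\le K^2\,\theta_\tau*|\nabla v|^2$. Young's inequality gives
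$$[\nabla v]_{\tau/2}+|\eta|\le C(|\xi|+\omega). \tag{3.6}$$
Together with (3.5), this implies
$$|\xi|+|\eta|+\tau^{-1}|w|\le C\omega\quad\text{on }\{\delta\le5\tau\}. \tag{3.7}$$

*Step 3.* Since $(a-KI)(a-K^{-1}I)\le0$, we have $|\sigma|^2+|\nabla v|^2\le2\kappa\,\nabla v\cdot\sigma$. Mollifying and using Jensen's inequality, we obtain
$$|\eta-\kappa\xi|^2\le(\kappa^2-1)|\xi|^2+2\kappa X .$$
So $\eta$ lies within distance $C\omega$ of the closed ball with center $\kappa\xi$ and radius $\sqrt{\kappa^2-1}\,|\xi|$.

Every point of this ball equals $(\kappa I+tH)\xi$, where $0\le t\le\sqrt{\kappa^2-1}$ and $H$ is the identity or a Householder reflection. The eigenvalues of this matrix lie in $[1/K,K]$. Taking the point nearest to $\eta$ defines a measurable field $\tilde a\in\mathcal M_K$ with $|\eta-\tilde a\xi|\le C\omega$.

*Step 4.* Let $\zeta:=\min\{1,(\delta/\tau-3)_+\}$. Then $\zeta w\in V$, and Step 3 and (3.7) give
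$$|\nabla(\zeta w)-\xi|+|\tilde a\nabla(\zeta w)-\zeta\eta|\le C\omega. \tag{3.8}$$
Let $\psi\in C_c^\infty(\Omega)$ and $\Psi:=\theta_\tau*(\zeta\psi)$. Then $\Psi=0$ on $\{\delta<2\tau\}$, so $I_h\Psi\in V_h$. By (3.1),
$$(\zeta\eta,\nabla\psi)=(F,\nabla I_h\Psi)+(\sigma,\nabla(\Psi-I_h\Psi))-(\eta,\psi\nabla\zeta).$$
Hardy's inequality gives $\|\psi\nabla\zeta\|_{s'}\le C\|\nabla\psi\|_{s'}$. The interpolation error satisfies
$$|\nabla(\Psi-I_h\Psi)|\le C(h/\tau)[\nabla(\zeta\psi)]_{1,2\tau}.$$
In the second term we move this average onto $\sigma$ by Fubini's theorem and use $[\sigma]_{1,2\tau}\le Ce$. In the third term we use (3.7). With (3.8), it follows that
$$|(\tilde a\nabla(\zeta w),\nabla\psi)|\le C(\|\omega\|_s+\|F\|_s)\|\nabla\psi\|_{s'} .$$
By the Hahn–Banach theorem and (M$_s$) for $\tilde a$, we get $\|\nabla(\zeta w)\|_s\le C(\|\omega\|_s+\|F\|_s)$. Then (3.2), (3.6) and (3.8) give
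$$\|e\|_s\le C(\|\omega\|_s+\|F\|_s).$$
For every $\varepsilon>0$ we have $\omega\le(\varepsilon+\sqrt{h/\rho})\,e+C_\varepsilon(\beta+[F]_\rho)$. The term in $e$ is absorbed when $\varepsilon$ and $h/\rho$ are small. □

**Lemma 3.4.** *Under Assumption (M$_p$), there is a constant $\alpha>0$ such that the solution of (3.1) satisfies, for $\rho\ge h$ and $s\in[2,p]$,*
$$\|[\nabla v]_\rho\|_s\le C\big((h/\rho)^\alpha\|\nabla v\|_s+\|F\|_s\big).$$

*Proof.* Let $\rho_j:=2^jN_0h$ and $S_j:=\sum_{i\ge j}\|\beta_{\rho_i}(v)\|_s^s$. Lemmas 3.2 and 3.3 give $S_0\le C\|\nabla v\|_s^s$ and
$$S_j\le C_1(S_j-S_{j+1}+\|F\|_s^s)$$
with $C_1>1$. Hence $S_j\le(1-1/C_1)^jS_0+C_1\|F\|_s^s$. Lemma 3.3 now gives the assertion for $\rho=\rho_j$, and (3.2) gives it for the other radii. □

*Proof of Theorem 3.1.* Choose $2=s_0<\dots<s_k=p$ with $d(1/s_i-1/s_{i+1})\le\min(1,\alpha/2)$. We prove by induction that, for $s=s_i$ and some constant $L=L_i$, all solutions of (3.1) satisfy
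$$\|\nabla v\|_s\le C\|F\|_s, \tag{3.9}$$
$$[\nabla v]_{s,\rho}\le C\big([\nabla v]_{L\rho}+[F]_{s,L\rho}\big)\quad\text{on }\mathbb R^d,\text{ for all }\rho\ge h. \tag{3.10}$$
Both are clear for $s=2$. Assume them for $t=s_i$, and let $s=s_{i+1}$. Since $\nabla v$ is piecewise constant, we have the inverse inequality
$$[\nabla v]_{s,\rho}\le C(\rho/h)^{d/t-d/s}[\nabla v]_{t,2\rho}. \tag{3.11}$$
Take $L^s$ norms, and use (3.10) for $t$, then (3.2) and Lemma 3.4. This gives
$$\|\nabla v\|_s\le C(\rho/h)^{\alpha/2}\big((h/\rho)^\alpha\|\nabla v\|_s+\|F\|_s\big).$$
Choosing $\rho/h$ to be a large constant proves (3.9).

For (3.10), fix $x$ and $\rho\ge h$. Take a cutoff $\varphi\in C_c^\infty(B_{3\rho}(x))$ as in (3.4) that equals 1 on $B_{2\rho}(x)$. For $\chi\in V_h$, let $\tilde\chi$ be $\chi$ minus its mean on $B_{6\rho}(x)$ if $\delta(x)>5\rho$, and let $\tilde\chi=\chi$ otherwise. In both cases $I_h(\varphi\tilde\chi)\in V_h$. The Sobolev–Poincaré inequality, with (3.3) in the second case, gives at $x$
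$$[\tilde v]_{s,6\rho}\le C\rho[\nabla v]_{t,6\rho},\qquad[\tilde\chi]_{t',6\rho}\le C\rho[\nabla\chi]_{s',6\rho}.$$
Also $(h/\rho)[\nabla v]_{s,6\rho}\le C[\nabla v]_{t,12\rho}$ by (3.11). The function $z:=I_h(\varphi\tilde v)$ satisfies
$$\begin{aligned}(a\nabla z,\nabla\chi)={}&(a\nabla(z-\varphi\tilde v),\nabla\chi)+(\tilde v\,a\nabla\varphi,\nabla\chi)-(\sigma\cdot\nabla\varphi,\tilde\chi)\\&+\big(\sigma,\nabla(\varphi\tilde\chi-I_h(\varphi\tilde\chi))\big)+(F,\nabla I_h(\varphi\tilde\chi)).\end{aligned}$$
By these three inequalities and (3.4), each term on the right is bounded by
$$C\rho^{d/s}\big([\nabla v]_{t,12\rho}(x)+[F]_{s,6\rho}(x)\big)\|\nabla\chi\|_{s'} .$$
Apply the Hahn–Banach theorem and then (3.9) to $z$. Since $\nabla z=\nabla v$ on $B_\rho(x)$, we obtain $[\nabla v]_{s,\rho}\le C([\nabla v]_{t,12\rho}+[F]_{s,6\rho})$. Now (3.10) for $t$ implies (3.10) for $s$. □

The next proposition is a known consequence of [7]. The reduction is included for completeness.

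**Proposition 3.5.** *If $d=2$, $\partial\Omega$ is of class $C^1$ and $2<p<p_K$, then (M$_p$) holds.*

*Proof.* Let $\mathcal S$ be the Beurling transform and $k:=(K-1)/(K+1)$. By [7], if $|\mu|\le k$ and $1+k<s<1+1/k=p_K$, then $I-\mu\mathcal S$ is invertible on $L^s(\mathbb C)$, with a bound depending only on $k$ and $s$. The inverses for $s=2$ and $s=p$ agree on $L^2\cap L^p$, by analytic continuation of $(I-\lambda\mu\mathcal S)^{-1}$ from small $\lambda$.

Suppose first that $w\in H^1(\mathbb R^2)$ and $\operatorname{div}(a\nabla w-F)=0$ in the plane, with $F\in L^2\cap L^p$. Write $a\nabla w-F=(\partial_2w^*,-\partial_1w^*)$ and $W:=w+iw^*$. From $|(I-a)\xi|\le k|(I+a)\xi|$ we get $|\bar\partial W|\le k|\partial W|+|F|$. Thus $|(I-\mu\mathcal S)\bar\partial W|\le|F|$ for some $|\mu|\le k$, and so $\|\nabla w\|_p\le C\|F\|_p$.

Now let $v$ be as in (M$_p$), and choose $K'>K$ with $p<p_{K'}$. Take a partition of unity so fine that the shears flattening $\partial\Omega$ map $\mathcal M_K$ into $\mathcal M_{K'}$. For each member $\varphi$,
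$$\operatorname{div}(a\nabla(\varphi v))=\operatorname{div}(\varphi F+va\nabla\varphi)+g,\qquad g:=(a\nabla v-F)\cdot\nabla\varphi,$$
and $\|v\|_p+\|g\|_2\le C\|F\|_2$. Flattening and odd reflection, where needed, give an equation of the same form in the plane, with compact supports. Its term $g$ has mean zero. Hence $g=\operatorname{div}H$ for a field $H$ in $H^1_0$ of a fixed disc, with $\|H\|_p\le C\|g\|_2$. The planar estimate for $K'$ completes the proof. □

Taking $F=a\nabla w$ in Theorem 3.1 and using duality, we see that on planar $C^1$ domains the Ritz projection is stable in $W_0^{1,p}$ for all $2K/(K+1)<p<2K/(K-1)$.

## 4. Behavior in the limit for subcritical growth

Fix an admissible sequence of triangulations. One more assumption is needed.

**(H5)** Either $d=2$ and $q<p_K$, or $d=3$ and (M$_p$) holds for some $p\in(q,6]$.

**Theorem 4.1.** *Under Assumptions (H1–H3), (H4$_q$) and (H5), the functionals $J_m$ are finite and continuous on $R$. If $r^n\in R^n$ and $r^n\to r$, then $\nabla y^n\to\nabla y_r$ in $L^q(Q)$ and $J^n_m(r^n)\to J_m(r)$.*

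*Proof.* By (H5) and Proposition 3.5, there is $p>q$ such that (M$_p$) holds and $W_0^{1,p'}(\Omega)\subset L^2(\Omega)$. Define $A_n$ on $V^n$ by $(A_nv,\chi)=(a\nabla v,\nabla\chi)$, and let $P_n$ be the $L^2$ projection onto $V^n$. The discrete equation reads
$$y^n_t+A_ny^n=P_nS^n,\qquad S^n:=f(\cdot,y^n,r^n)-b(\cdot,y^n,r^n)-a_0\cdot\nabla y^n .$$

Let $E(t):=(a\nabla y^n,\nabla y^n)$. Testing with $y^n$ and using $by\ge0$ bounds $\int_0^TE\,dt$. Since $V\subset L^4(\Omega)$, we have $\|S^n\|_2\le C(1+E)$. Testing with $y_t^n$ therefore gives $E'\le C(1+E)^2$, that is, $(\log(1+E))'\le C(1+E)$. So $E$ and $\|S^n\|_2$ are bounded, uniformly in $t$, $n$ and $r^n$.

We use de Simon's theorem [19] in the following form. If $B$ is a nonnegative selfadjoint operator on a Hilbert space $H$, and $w'+Bw=g$ with $w(0)=0$, then $\|Bw\|_{L^p(0,T;H)}\le C_p\|g\|_{L^p(0,T;H)}$. Apply it to $w=y^n-y^n(0)$, noting that $A_ny^n(0)=P_nAy^0$. It shows that $A_ny^n$ is bounded in $L^p(0,T;L^2(\Omega))$.

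Theorem 3.1 and the embedding above give $\|\nabla y^n(t)\|_p\le C\|A_ny^n(t)\|_2$. Hence
$$\|\nabla y^n\|_{L^p(Q)}\le C\quad\text{for all }n\text{ and all }r^n\in R^n .$$
By (F1), (F2) and Fatou's lemma, the same bound holds for every $y_r$. By Hölder's inequality, both convergences in (F2) then hold in $L^q(0,T;W^{1,q}(\Omega))$.

Finally, the functions
$$\sup_{u\in U}|g_m(\cdot,y^n,\nabla y^n,u)-g_m(\cdot,y_r,\nabla y_r,u)|$$
tend to zero in measure and are uniformly integrable, so they tend to zero in $L^1(Q)$. Since $g_m(\cdot,y_r,\nabla y_r,\cdot)\in L^1(Q;C(U))$, it follows that $J_m^n(r^n)\to J_m(r)$. The same argument proves that $J_m$ is continuous. □

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following hold.*

*(i) Without state constraints, $\inf_{\mathbb U}J_0=\min_RJ_0=\lim_n\inf_{R^n}J_0^n$.*

*(ii) If the relaxed problem is feasible, it has a solution. Suppose further that $\varepsilon_m^n\to0$ and that some sequence $\tilde r^n$ of feasible discrete controls converges to a solution. Then every accumulation point of discrete optimal controls is optimal.*

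*Proof.* Part (i) and existence follow from Theorem 4.1 and (F1). Let discrete optimal controls $r^n$ converge to $r$ along a subsequence. Passing to the limit in the constraints shows that $r$ is feasible. Passing to the limit in $J_0^n(r^n)\le J_0^n(\tilde r^n)$ shows that it is optimal. □

The condition on the tolerances is that of [3, Theorem 4.3]. Such tolerances exist by (F1) and Theorem 4.1.

## 5. Examples at the critical exponent

Throughout this section $q=p_K$, $T=1$ and $U=[-1,1]$. The state equation is
$$y_t+Ay=u,\qquad y|_{\partial\Omega}=0,\quad y(0)=0. \tag{5.1}$$
A relaxed control acts through its mean $\bar u=\int u\,r(du)$. The letter $f$ now denotes a right-hand side.

**Lemma 5.1.** *Let $\Phi$ be a $K$-quasiconformal map of the plane with Jacobian $J_\Phi\ge1/K$. Then $a:=J_\Phi(D\Phi^TD\Phi)^{-1}\in\mathcal M_K$. Let $O$ be open, $v\in H^1(O)$ and $Av=f\in L^s(O)$, with $s>2$. Then $w:=v\circ\Phi^{-1}$ is of class $C^1$ in $\Phi(O)$, and*
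$$\|\Delta w\|_{L^s(\Phi(O))}\le K\|f\|_{L^s(O)},\qquad a\nabla v\cdot\nabla v=J_\Phi\,|\nabla w\circ\Phi|^2 .$$

*Proof.* The first assertion is the distortion inequality. Quasiconformal maps preserve $H^1_{\rm loc}$ and obey the chain rule and the change of variables formula [20]. These give the stated identity and $-\Delta w=(f/J_\Phi)\circ\Phi^{-1}$. The norm bound follows, and so $w\in W^{2,s}_{\rm loc}\subset C^1$. □

Both examples are built from radial maps. Take a disc $D=B_{\rho_0}(z)$ with polar coordinates $(\rho,\vartheta)$, and a measurable profile $\mu:(0,\rho_0)\to[1/K,K]$. Put
$$G(\rho):=\exp\int_\rho^{\rho_0}(1-\mu(t))\frac{dt}t,\qquad\Phi_D(x):=z+G(\rho)(x-z),$$
and let $\Phi_D$ be the identity outside $D$. This map is $K$-quasiconformal and maps $D$ onto itself. In $D$, its Jacobian and the matrix of Lemma 5.1 are
$$J_{\Phi_D}=\mu G^2,\qquad a=\mu^{-1}e_\rho\otimes e_\rho+\mu\,e_\vartheta\otimes e_\vartheta. \tag{5.2}$$
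The choice $\mu\equiv1/K$ gives $G=(\rho_0/\rho)^{2/q}$, which is Meyers' example [4].

### 5.1. Failure of relaxation

**Theorem 5.2.** *Under Assumption (H1), for each $K>1$ there is $a\in\mathcal M_K$ such that $y=0$ is the only state of (5.1) with $\nabla y\in L^{q}(Q)$, where $q=p_K$. Consequently, for*
$$J_0(u):=\int_Q\big(|\nabla y|^{q}+1-u^2\big)\,dx\,dt$$
*one has $\min_RJ_0=0$ and $\min_{\mathbb U}J_0=|Q|$.*

*Proof.* For a disc $D=B_{\rho_0}(z)$, choose a closed nowhere dense set $Z\subset[0,\rho_0/2]$ with $\int_{(0,\rho_0)\setminus Z}d\rho/\rho<\infty$. Let $\mu=1/K$ on $Z$ and $\mu=1$ elsewhere. Then $G\ge1$ and $G\ge c\rho^{-2/q}$. The set $Z_D:=\{x:|x-z|\in Z\}$ is closed and nowhere dense, and
$$\int_{Z_D}G^q\,dx\ge c\int_Z\frac{d\rho}\rho=\infty .$$
Off $Z_D$, the map $\Phi_D$ is locally a dilation $x\mapsto\lambda x+x_0$ with $\lambda\ge1$.

Let $(O_j)$ be a countable base of nonempty open sets of the plane, and let $\Phi_0$ be the identity. Inductively, choose a disc $D_j$ with
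$$\bar D_j\subset O_j\setminus(Z_{D_1}\cup\dots\cup Z_{D_{j-1}}),\qquad\operatorname{diam}\Phi_{j-1}(D_j)\le2^{-j},$$
and put $\Phi_j:=\Phi_{j-1}\circ\Phi_{D_j}$. By induction, $\Phi_j$ is locally a dilation with factor at least 1 off $Z_{D_1}\cup\dots\cup Z_{D_j}$. In particular, $\Phi_{j-1}$ is a single such dilation on $D_j$. Hence every $\Phi_j$ is $K$-quasiconformal, with $J_{\Phi_j}\ge1/K$ a.e. and $J_{\Phi_j}\ge G^2/K$ on $D_j$.

The maps $\Phi_j$ converge uniformly to a nonconstant map $\Phi$. This limit is $K$-quasiconformal, and the Jacobians converge weakly [20], so $J_\Phi\ge1/K$. The later discs avoid $Z_{D_j}$. Therefore $\Phi=\Phi_j$ on $Z_{D_j}$, and the derivatives agree a.e. there. It follows that
$$\int_OJ_\Phi^{q/2}\,dx=\infty\quad\text{for every nonempty open set }O. \tag{5.3}$$

Let $a'$ be the matrix of Lemma 5.1 for $\Phi$. Suppose that $v\in W^{1,q}(O)$ on a disc $O$ and that $\operatorname{div}(a'\nabla v)\in L^q(O)$. Then $K|\nabla v|^2\ge J_\Phi|\nabla w\circ\Phi|^2$, where $\nabla w\circ\Phi$ is continuous. By (5.3) this continuous field vanishes, so $v$ is constant.

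Take $a=a'$ if $d=2$, and $a=\operatorname{diag}(a'(x_1,x_2),1)$ if $d=3$. We treat $d=3$; for $d=2$, omit $x_3$. Let $y$ be a state with $\nabla y\in L^q(Q)$, so that $y\in L^q(Q)$. For a cylinder $O\times I\subset\Omega$ and $\psi\in C_c^\infty(I\times(0,1))$, the function $v:=\int y\psi\,dx_3\,dt$ belongs to $W^{1,q}(O)$, and
$$-\operatorname{div}(a'\nabla v)=\int\big(\bar u\psi+y(\psi_t+\psi_{x_3x_3})\big)\,dx_3\,dt\in L^q(O).$$
So $v$ is constant. Hence $\partial_1y=0$ in $Q$, and the boundary condition gives $y=0$. Then $\bar u=0$.

The only classical control of finite cost is thus $u=0$, whose cost is $|Q|$. The relaxed control $\frac12(\delta_{-1}+\delta_1)$ has cost 0. □

### 5.2. Failure of the discretization

In the next example every state has finite cost, and the failure comes from the finite elements alone. As in [16], we use that the mesh sees the arithmetic mean of an unresolved laminate. Here laminates shield two singular points, and their means do not.

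**Theorem 5.3.** *Let $\Omega$ be the unit disc, $K>1$ and $q=p_K$. There are $a\in\mathcal M_K$, $y_d\in C(\bar Q)$ and $\nu>0$ such that the problem (5.1) with the cost*
$$J_0(u):=\int_Q\big((y-y_d)^2+\nu|\nabla y|^{q}\big)\,dx\,dt$$
*has the following properties.*

*(i) $J_0$ is finite and continuous on $R$, and a classical control attains its minimum.*

*(ii) For every admissible sequence of triangulations,*
$$\liminf_{n\to\infty}\ \inf_{R^n}J_0^n>\min_RJ_0 .$$
*Moreover, $J_0^n(r^n)\to\infty$ whenever controls $r^n\in R^n$ converge to an optimal control, and no accumulation point of discrete optimal controls is optimal.*

We first describe the coefficient. Let $D_0,D_1$ be the discs of radius $\rho_0<1/8$ centered at $z_0=(-\frac14,0)$ and $z_1=(\frac14,0)$. Outside these discs $a=I$ and $G=1$. Inside, $a$ has the form (5.2). The function $P(\rho):=\rho^2G(\rho)^q$ satisfies
$$\rho P'=q(\mu-1/K)P\ge0 .$$

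The profiles consist of blocks $j=1,2,\dots$. Block $j$ lies in $D_{j\bmod2}$, immediately inside block $j-2$, and blocks 1 and 2 start at $\rho_0$. Lengths of radial intervals are measured with $d\rho/\rho$. Going inward, block $j$ has four zones.

1. Here $\mu=1$. The zone is long enough that $P\le2^{-j}$ at its inner end.
2. Here $\mu=1/K$, and the length is $Kj$.
3. The length is $j$. The zone has $2N_j$ parts of equal length, on which $\mu$ is alternately $K$ and $1/K$.
4. Here $\mu=1/K$, so $P$ equals a constant $P_j$. The length is $1/(j^2P_j)$.

The integers $N_j$ and the lengths of the first zones are fixed later. Crossing zone 3 multiplies $G$ by $e^{-(\kappa-1)j}$, whatever $N_j$ is. So the endpoints of the zones do not depend on the $N_j$.

Zone 2 multiplies $G$ by $e^{(K-1)j}$, and within zone 3 it drops by at most this factor. Hence $G\ge1$. In each disc the first zones contribute at most $P(\rho_0)/2$ in total to $\int G^q\rho\,d\rho=\int P\,d\rho/\rho$, because $\rho P'=2P$ on them. The other zones of block $j$ contribute at most $(K+1)j2^{-j}+j^{-2}$. Therefore
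$$G\ge1,\qquad G\in L^q(\Omega). \tag{5.4}$$

On $D_{j\bmod2}$, let $\bar a_j$ be obtained from $a$ by putting $\kappa I$ in zone 3 of block $j$, and $I$ in the disc enclosed by block $j$. Define
$$\Lambda_i(v):=\frac1{\pi\rho_0}\int_0^{2\pi}v\big(z_i+\rho_0(\cos\vartheta,\sin\vartheta)\big)\cos\vartheta\,d\vartheta,\qquad i=0,1 .$$
These functionals are continuous on $H^1(D_i)$ and vanish on constants.

**Lemma 5.4.** *Let $i=j\bmod2$, $v\in W^{1,q}(D_i)$ and $-\operatorname{div}(\bar a_j\nabla v)=f\in L^4(D_i)$. Then*
$$|\Lambda_i(v)|\le C_K\rho_0^{1/2}\|f\|_4+\epsilon_j\|\nabla v\|_q,\qquad\epsilon_j:=C_K\,j^{2/q}e^{-(\kappa-1)j},$$
*where $C_K$ depends only on $K$.*

*Proof.* Let $\bar\mu$ equal 1 in zone 3 of block $j$ and in the disc enclosed by block $j$, and let $\bar\mu=\mu$ elsewhere. Let $\bar G\ge1$ be the corresponding function $G$. The radial and tangential eigenvalues of $\bar a_j$ are $\lambda:=c/\bar\mu$ and $c\bar\mu$, where $c=\kappa$ in that zone 3 and $c=1$ elsewhere.

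Let $\psi$ be a solution of $(\rho\lambda\psi')'=c\bar\mu\psi/\rho$ that is a positive multiple of $\rho$ near 0. In the variable $t=\rho\bar G(\rho)$, the equation becomes $t(ct\psi_t)_t=c\psi$. The continuous function $k:=ct\psi_t/\psi$ equals 1 near 0 and satisfies $tk_t=c-k^2/c$. So $k$ stays in $[1,\kappa]$, and $\psi$ is positive and increasing. We normalize by $\psi(\rho_0)=\rho_0$.

On an interval where $c$ is constant, $\psi=\alpha_1t+\alpha_2/t$, and hence $\psi/t=2\alpha_1/(1+k/c)$. This quotient is constant on the innermost interval, and it varies by a factor at most $\kappa$ on each of the other two. Thus
$$\psi\ge\kappa^{-2}\rho\bar G\ge\kappa^{-2}\rho .$$
In zone 4 of block $j$ we have $\bar G=e^{(\kappa-1)j}G$. Consequently
$$\int_0^{\rho_0}(\psi/\rho)^q\rho\,d\rho\ge\kappa^{-2q}j^{-2}e^{q(\kappa-1)j}. \tag{5.5}$$

Let $v_1(\rho):=\frac1\pi\int_0^{2\pi}v\cos\vartheta\,d\vartheta$, and define $f_1$ likewise. Then $-(\rho\lambda v_1')'+c\bar\mu v_1/\rho=\rho f_1$. Near the center $\bar a_j=I$, so $v$ is of class $C^1$ there. Integrating the Wronskian from 0 gives
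$$\rho\lambda\psi^2\,(v_1/\psi)'=-\int_0^\rho\psi(\tau)f_1(\tau)\,\tau\,d\tau .$$
The right side is bounded by $C\psi(\rho)\rho^{3/2}\|f\|_4$. Hence $|(v_1/\psi)'|\le C\rho^{-1/2}\|f\|_4$, with $C$ depending only on $K$. Since $(v_1/\psi)(\rho_0)=\Lambda_i(v)$, we obtain
$$|\Lambda_i(v)|\le C_K\rho_0^{1/2}\|f\|_4+\inf_\rho|v_1|/\psi .$$
Integration by parts in $\vartheta$ shows that $\int|v_1/\rho|^q\rho\,d\rho\le C\|\nabla v\|_q^q$. By (5.5), the infimum is at most $\epsilon_j\|\nabla v\|_q$. □

*Proof of Theorem 5.3.*

*Step 1: the radius.* For any $a\in\mathcal M_K$, any mesh and any discrete control, the function $v^n:=\int_0^1y^n\,dt$ satisfies
$$(a\nabla v^n,\nabla\chi)=(f^n,\chi)\quad\forall\chi\in V^n,\qquad f^n:=\int_0^1\bar u^n\,dt-y^n(1). \tag{5.6}$$
Testing the discrete equation with $y^n_t$ gives $\|\nabla y^n(1)\|_2^2\le K\pi/2$. So $\|f^n\|_4\le M$, where $M$ depends only on $K$.

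Fix $w_0\in C_c^\infty(\Omega)$ and $\varepsilon>0$ such that $w_0=\varepsilon x_1$ on $B_{1/2}(0)$ and $\|w_0\|_\infty+\|\Delta w_0\|_\infty\le1$. Choose $\rho_0<1/8$ with $C_KM\rho_0^{1/2}\le\varepsilon/4$.

*Step 2: approximate solutions.* Let $i=j\bmod2$. Once $\bar a_j$ is fixed, there is $\eta_j>0$ with the following property. If $\|f\|_{L^4(D_i)}\le M$, $\|\nabla v\|_{L^q(D_i)}\le j$ and
$$|(\bar a_j\nabla v,\nabla\chi)-(f,\chi)|\le\eta_j\|\chi\|_{C^2}\quad\forall\chi\in C_c^\infty(D_i), \tag{5.7}$$
then
$$|\Lambda_i(v)|\le\varepsilon/4+j\epsilon_j+1/j. \tag{5.8}$$
Otherwise, take counterexamples with tolerance tending to zero, subtract the means of $v$, and pass to weak limits. The limit solves the equation exactly and contradicts Lemma 5.4.

*Step 3: the remaining parameters.* We arrange that there are numbers $h_j\downarrow0$ with $h_j\le\min(\rho_0,\eta_j/j)$ and
$$\Big|\int_{E\cap D_{j\bmod2}}(a-\bar a_j)\,dx\Big|\le h_jh_{j+1}^2\quad\text{for every triangle }E\subset\bar\Omega. \tag{5.9}$$
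As $N_j\to\infty$, both $\mu$ and $1/\mu$ converge weakly\* to $\kappa$ in zone 3 of block $j$. So $a$ converges weakly\* to $\kappa I$ there. The indicator functions of triangles in $\bar\Omega$ form a precompact subset of $L^1$. Hence the contribution of this zone to (5.9) tends to zero uniformly in $E$.

At stage $j=1,2,\dots$ we make three choices, in this order.

- Choose the length of zone 1 of block $j$. For $j\ge3$, require also that the disc it encloses has area at most $h_{j-2}h_{j-1}^2/(2K)$.
- The matrix $\bar a_j$ involves only $N_{j-2},N_{j-4},\dots$, which are already fixed. So $\eta_j$ is determined. Choose $h_j\le\min(\eta_j/j,\,h_{j-1}/2)$, where $h_0:=\rho_0$.
- For $j\ge2$, choose $N_{j-1}$ so large that zone 3 of block $j-1$ contributes at most $h_{j-1}h_j^2/2$ to the integral in (5.9) with index $j-1$.

The matrices $a$ and $\bar a_j$ differ only in zone 3 of block $j$ and in the disc enclosed by zone 1 of block $j+2$. So (5.9) holds. The coefficient is now fixed, independently of any mesh.

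*Step 4: proof of (i).* Let $\Phi:=\Phi_{D_0}\circ\Phi_{D_1}$ and $s:=2q$. By (5.2) and (5.4), Lemma 5.1 applies. Together with the $W^{2,s}$ estimate for the Dirichlet Laplacian in the disc, it gives
$$|\nabla v|\le C\,G\,\|Av\|_s\quad\text{for }v\in V\text{ with }Av\in L^s(\Omega).$$
The semigroup $e^{-tA}$ is selfadjoint on $L^2$ and contractive on every $L^p$. For such semigroups, Lamberton's theorem [21] gives $\|Ay_r\|_{L^s(Q)}\le C\|\bar u\|_{L^s(Q)}$.

Thus $|\nabla y_r(x,t)|^q\le G(x)^qk_r(t)$, where $G^q\in L^1(\Omega)$ and the functions $k_r$ are bounded in $L^2(0,1)$. So the family $|\nabla y_r|^q$ is uniformly integrable. By (F2), the map $r\mapsto\nabla y_r$ is continuous into $L^q(Q)$.

Hence $J_0$ is continuous and attains its minimum on $R$, for any choice of $y_d$ and $\nu$. The mean of a minimizer is a classical control with the same cost.

*Step 5: a constraint created by the mesh.* Fix an admissible sequence of triangulations. Suppose that, along a subsequence, $r^n\to r$ and $\nabla y^n$ is bounded in $L^q(Q)$. We claim that
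$$\min_{i=0,1}\Big|\Lambda_i\Big(\int_0^1y_r\,dt\Big)\Big|\le\frac\varepsilon4 . \tag{5.10}$$
For large $n$, choose $j=j(n)$ with $h_{j+1}\le h^n\le h_j$. Then $j\to\infty$. Put $i=j\bmod2$, and extend $\bar a_j$ by $a$ outside $D_i$.

Let $\chi\in C_c^\infty(D_i)$, and let $\chi^n\in V^n$ be its interpolant. By (5.6),
$$(\bar a_j\nabla v^n,\nabla\chi)-(f^n,\chi)=(\bar a_j\nabla v^n,\nabla(\chi-\chi^n))-(f^n,\chi-\chi^n)+((\bar a_j-a)\nabla v^n,\nabla\chi^n).$$
In the last term both gradients are constant on each element. The elements have area at least $\pi\gamma^2h_{j+1}^2$. So by (5.9), the mean of $\bar a_j-a$ on an element is bounded by $Ch_j$.

The whole expression is therefore bounded by $Ch_j(\|\nabla v^n\|_q+M)\|\chi\|_{C^2}$, with $C=C(K,\gamma)$. Since $\|\nabla v^n\|_q$ is bounded and $h_j\le\eta_j/j$, the hypotheses of Step 2 hold for large $n$. Hence $v^n$ satisfies (5.8). Now $j\epsilon_j\to0$, and $v^n\to\int_0^1y_r\,dt$ in $V$ by (F2). This proves (5.10).

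*Step 6: proof of (ii).* Put $y_d:=t\,w_0\circ\Phi$. The function $w_0$ is harmonic in the two discs, and $\Phi$ is the identity outside them. So $A(w_0\circ\Phi)=-\Delta w_0$. Thus $y_d$ is the state of the control
$$u_d:=w_0\circ\Phi-t\Delta w_0,\qquad|u_d|\le1 .$$
Since $\Lambda_i(\int_0^1y_d\,dt)=\varepsilon/2$ for both $i$, this state violates (5.10).

The set $R_*$ of controls satisfying (5.10) is nonempty and compact. Therefore
$$c_0:=\min_{r\in R_*}\|y_r-y_d\|^2_{L^2(Q)}>0 .$$
Choose $\nu>0$ with $\nu\|\nabla y_d\|_{L^q(Q)}^q<c_0$. Then $\min_RJ_0\le J_0(u_d)<c_0$, so $R_*$ contains no optimal control.

By Step 5, every limit $r$ of a subsequence of discrete controls with bounded cost belongs to $R_*$. Along that subsequence,
$$\liminf J_0^n(r^n)\ge\|y_r-y_d\|_{L^2(Q)}^2\ge c_0>\min_RJ_0 .$$
The discrete infima are bounded by $J_0^n(0)=\|y_d\|^2_{L^2(Q)}$, and $R$ is compact. All assertions of (ii) follow. □

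## 6. Conclusion

For planar problems satisfying (H1–H3), the admissible growth in the state gradient has been determined exactly. If $q<2K/(K-1)$, relaxation and semi-discretization are valid for every $a\in\mathcal M_K$. At $q=2K/(K-1)$ each of them can fail, and the discretization can fail even when the continuous problem is convex and has no gap. The examples satisfy (H4$_q$) for all larger $q$ as well.

In dimension three, Theorem 5.2 gives the same upper limit for the exponent, but its sharpness is not proved here. For $q<6$, Theorem 4.1 reduces the positive statement to the continuous elliptic estimate (M$_p$).
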